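# Regularization proximal point algorithm with perturbed nonexpansive mappings: the exact class of reflexive spaces and sharp error conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization proximal point algorithm of Kim and Tuyen for finitely many nonexpansive self-mappings of a Banach space $E$ with a common fixed point. At each step the mappings are replaced by nonexpansive approximations, which need only converge pointwise. Our error condition is imposed at the common fixed points, and a displacement $\delta$ enters it through the modulus of smoothness $\rho_E(\delta)$. For reflexive $E$ and at least two mappings, the algorithm converges strongly to a common fixed point for all such data if and only if $E$ is strictly convex and smooth and its duality mapping sends $\Delta$-null sequences to weakly null sequences. For feasibility problems with sunny nonexpansive retracts in $L^p$, $1<p<\infty$, we determine exactly which vanishing sequences of Hausdorff errors are tolerated.

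## 1 Introduction

Throughout, $E$ is a real Banach space of dimension at least two, and $\langle x,f\rangle$ is the value of $f\in E^*$ at $x\in E$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

The fixed points of a nonexpansive mapping $T$ are the zeros of the accretive operator $A=I-T$. In a Hilbert space, Rockafellar's algorithm $x_{n+1}=(I+r_nA)^{-1}x_n$ finds a zero [1], but in general only as a weak limit [2]. Lehdili and Moudafi [3] and Xu [4] obtained strong convergence by adding a Tikhonov term. For nonexpansive $T_1,\dots,T_N:E\to E$ with $S=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$, Kim and Tuyen [5] considered

$$r_n\sum_{i=1}^N(I-T_i)x_{n+1}+x_{n+1}=t_nu+(1-t_n)x_n,\tag{1.1}$$

where $t_n\to0$, $\sum t_n=\infty$ and $r_n\to\infty$. They proved that $x_n\to Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$. Their space is uniformly convex and uniformly smooth, with a weakly sequentially continuous normalized duality mapping.

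For exact data, more is known. Following Reich [6] and Takahashi and Ueda [7], such algorithms are usually studied in reflexive spaces with a uniformly Gâteaux differentiable norm [8] or with a weakly continuous duality mapping for some gauge [9]. Aoyama and Toyoda [10] need only $\inf r_n>0$ when the norm is uniformly convex and uniformly Gâteaux differentiable. See also Tuyen [11].

For inexact data, Kim and Tuyen let the domains of the mappings move by a Hausdorff distance $\delta_n$. They require [5, Theorem 3.7]

$$\sum_n r_n\,\xi\Big(a\sqrt{\rho_E(\delta_n)/\delta_n}\Big)<\infty\quad\text{for all }a>0,\tag{1.2}$$

where $\xi$ measures the change in the mappings. Like the related results of Alber [12] and of López, Martín and Xu [13], this rests on comparing the exact and perturbed operators uniformly on bounded sets.

In this article we extend the convergence theorem for (1.1) to pointwise perturbations and determine how far it can go.

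- Theorem 3.3 gives convergence to $Q_Su$ in reflexive, strictly convex, smooth spaces whose duality mapping is $\Delta$-continuous at zero (Definition 2.2). Rates of approximation are required only on $S$, and a displacement $\delta$ costs only $\rho_E(\delta)$.
- Theorem 3.5 shows, for $N\ge2$ and $r_n\to\infty$, that no other reflexive space has this property.
- Theorems 3.8 and 3.9 show that the error condition is exact for feasibility problems in $L^p$, and that $\rho_E$ cannot be replaced by a function of smaller order in the version of Theorem 3.3 for uniformly Gâteaux differentiable norms.

For example, consider $N\ge2$ closed convex sets with a common point in a Hilbert space. Let $t_n\sim n^{-a}$, $r_n\sim n^b$ and $\delta_n\sim n^{-c}$, with $0<a\le1$ and $b,c>0$. Condition (1.2) asks for $c>2(1+b)$. We show that convergence holds for all such data exactly when $c>(a+b)/2$.

## 2 Preliminaries

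The modulus of smoothness of $E$ is

$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}.$$

It is positive for $\tau>0$, the quotient $\rho_E(\tau)/\tau$ is nondecreasing, and $\tau-1\le\rho_E(\tau)\le\tau$. By Figiel's inequality [14], there is an absolute constant $L\ge1$ such that

$$\rho_E(K\tau)\le LK^2\rho_E(\tau)\qquad(K\ge1,\ \tau\ge0).\tag{2.1}$$

For $1<p<\infty$ one has $\rho_{L^p}(\tau)=O(\tau^{\min\{p,2\}})$ [15].

If $E$ is smooth, its normalized duality mapping $j$ is single-valued and norm-to-weak$^*$ continuous. We put $f_x=j(x)/\|x\|$ for $x\ne0$. The norm is uniformly Gâteaux differentiable if, for each $v$, the expansion $\|x+hv\|=1+h\langle v,f_x\rangle+o(h)$ is uniform over unit vectors $x$.

Since $\|x-d\|\ge\langle x-d,f_x\rangle$, the definition of $\rho_E$ gives $\|x+d\|\le\langle x+d,f_x\rangle+2\|x\|\rho_E(\|d\|/\|x\|)$. Hence, by (2.1),

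$$\|x+d\|\le\langle x+d,f_x\rangle+\frac{2L}{\varepsilon}\rho_E(\|d\|)\qquad(0<\varepsilon\le1,\ \|x\|\ge\varepsilon).\tag{2.2}$$

A retraction $Q$ is sunny if $Q(Qx+t(x-Qx))=Qx$ for all $x$ and all $t\ge0$.

**Proposition 2.1** [16]. *A retraction $Q$ of a smooth space $E$ onto a subset $C$ is sunny and nonexpansive if and only if $\langle x-Qx,j(y-Qx)\rangle\le0$ for all $x\in E$ and $y\in C$. There is at most one such retraction, denoted by $Q_C$.*

For instance, in a smooth space every segment $[0,w]$ with $w\neq0$ is a sunny nonexpansive retract, with

$$Q_{[0,w]}x=\min\{\|w\|,\max\{0,\langle x,f_w\rangle\}\}\,\frac{w}{\|w\|}.\tag{2.3}$$

**Definition 2.2.** A bounded sequence $\{x_k\}$ is *$\Delta$-null* if $\liminf_k(\|x_k-y\|-\|x_k\|)\ge0$ for every $y\in E$. If $E$ is reflexive and smooth, we call $j$ *$\Delta$-continuous at zero* when $j(x_k)\rightharpoonup0$ for every $\Delta$-null sequence.

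The notion of $\Delta$-convergence is due to Lim [17]. Its relation to the duality mapping in uniformly convex and uniformly smooth spaces appears in [18].

**Proposition 2.3.** *Let $E$ be reflexive and smooth. Then $j$ is $\Delta$-continuous at zero if either*

*(a) the norm is uniformly Gâteaux differentiable, or*

*(b) the duality mapping $j_\varphi(x)=\varphi(\|x\|)f_x$ is weakly sequentially continuous for some gauge $\varphi$.*

*Proof.* Let $\{x_k\}$ be $\Delta$-null. It suffices to treat subsequences with $\|x_k\|\to a>0$ and $x_k\rightharpoonup x$.

(a) We have $\|x_k-hv\|-\|x_k\|=-h\langle v,f_{x_k}\rangle+o(h)$ uniformly for large $k$. Thus $\limsup\langle v,f_{x_k}\rangle\le0$ for every $v$.

(b) Let $\Phi(t)=\int_0^t\varphi$. Since $j_\varphi$ is the derivative of the convex function $\Phi(\|\cdot\|)$,

$$\Phi(\|x_k\|)\ge\Phi(\|x_k-x/2\|)+\langle x/2,j_\varphi(x_k-x/2)\rangle.$$

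If $x\ne0$, the last term has a positive limit, which is impossible for a $\Delta$-null sequence. So $x=0$ and $j_\varphi(x_k)\rightharpoonup0$. As $a>0$, also $j(x_k)\rightharpoonup0$. □

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "Most $k$" means all $k$ in some member of $\mathcal U$.

**Lemma 2.4.** *Let $E$ be reflexive and smooth, with $j$ $\Delta$-continuous at zero. For $v\in E$ and $B,\varepsilon>0$ there are a finite set $F\subset E$ and $\kappa>0$ with the following property. If $\|x\|\le B$ and $\|x\|\le\|x-y\|+\kappa$ for all $y\in F$, then $\langle v,j(x)\rangle\le\varepsilon$.*

*Proof.* Suppose not. By a theorem of Lindenstrauss [19], every separable subspace of a reflexive space is contained in the separable range of a norm-one linear projection. So we can choose inductively norm-one projections $P_k$ with separable ranges $Y_1\subset Y_2\subset\cdots$, dense sequences $\{y_{k,l}\}_l$ in $Y_k$, and points $x_k\in Y_{k+1}$ such that

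$$\|x_k\|\le B,\qquad\langle v,j(x_k)\rangle>\varepsilon,\qquad\|x_k\|\le\|x_k-y_{m,l}\|+1/k\quad(m,l\le k).$$

Let $Y$ be the closure of $\bigcup Y_k$, and let $Py$ be the weak limit of $P_ky$ along $\mathcal U$. Then $P$ is a norm-one projection onto $Y$, so $\|x_k-y\|\ge\|x_k-Py\|$ for every $y\in E$. As the points $y_{m,l}$ are dense in $Y$, the sequence $\{x_k\}$ is $\Delta$-null. This is a contradiction. □

From now on, $\{t_n\}\subset(0,1)$ satisfies

$$t_n\to0,\qquad\sum t_n=\infty.\tag{2.4}$$

The *length* of a finite interval $I$ of integers means $\sum_{n\in I}t_n$.

**Definition 2.5.** A nonnegative sequence $\{a_n\}$ is *negligible* if the solution of $b_0=0$, $b_{n+1}=(1-t_n)b_n+a_n$ tends to zero.

In that case, every nonnegative sequence which eventually satisfies $e_{n+1}\le(1-t_n)e_n+a_n$ tends to zero.

**Lemma 2.6.** *Let $\alpha_k$ be the supremum of $\sum_{n\in I}a_n$ over intervals $I\subset[k,\infty)$ of length at most $1$. Then $\{a_n\}$ is negligible if and only if $\alpha_k\to0$.*

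*Proof.* Take $k$ so large that $t_n\le1/2$ for $n\ge k$. If $I=[l,m)\subset[k,\infty)$ has length at most $1$, then $b_m\ge e^{-2}\sum_Ia_n$. This proves necessity. Conversely, split $[k,m)$ from the right into intervals of length between $1/2$ and $1$, the leftmost being possibly shorter. This gives

$$b_m\le b_k\prod_{n=k}^{m-1}(1-t_n)+\alpha_k\sum_{l\ge0}e^{-l/2}.$$

Let $m\to\infty$ and then $k\to\infty$. □

Thus summable sequences, sequences that are $o(t_n)$, and their sums are negligible. Also, the sums of a negligible sequence over intervals of bounded length tend to zero as the intervals move to infinity.

## 3 Main results

Let $T_i,T_i^n:E\to E$ be nonexpansive for $i=1,\dots,N$ and $n\ge0$. The superscript $n$ is an index, not a power. Assume $S=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$, and put

$$T=\frac1N\sum_iT_i,\qquad T^n=\frac1N\sum_iT_i^n.$$

Given $u,x_0\in E$ and $r_n>0$, we consider

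$$r_n\sum_{i=1}^N(I-T_i^n)x_{n+1}+x_{n+1}=w_n,\qquad w_n=t_nu+(1-t_n)x_n.\tag{3.1}$$

Here $x_{n+1}$ is well defined, being the fixed point of the contraction $x\mapsto(w_n+Nr_nT^nx)/(1+Nr_n)$. The error of the $n$th family at $q\in S$ is measured by

$$D_n(q)=\inf_{y,y_1,\dots,y_N\in E}\Big\{\rho_E(\|y-q\|)+r_n\sum_{i=1}^N\big(\rho_E(\|y_i-y\|)+\|y_i-T_i^ny_i\|\big)\Big\}.\tag{3.2}$$

Our hypotheses on the data are the following.

**(H1)** $T_i^nx\to T_ix$ for every $x\in E$ and every $i$.

**(H2)** $\{D_n(q)\}$ is negligible for every $q\in S$.

We begin with two lemmas. The first explains why displacements enter only through $\rho_E$.

**Lemma 3.1.** *Let $E$ be smooth, $q\in S$ and $0<\varepsilon\le1$. Then*

$$\|x_{n+1}-q\|\le\max\{\|w_n-q\|,\varepsilon\}+\frac{4L}{\varepsilon}D_n(q).$$

*Proof.* Write $x=x_{n+1}$ and $K=4L/\varepsilon$. Fix $y,y_1,\dots,y_N$, and let $D$ be the expression in braces in (3.2).

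Suppose first that $\|x-y\|<\varepsilon/2$. From $\tau\le1+\rho_E(\tau)$ and (2.1) we get $\|y-q\|\le\varepsilon/2+K\rho_E(\|y-q\|)$. Hence $\|x-q\|\le\varepsilon+KD$.

Otherwise put $f=f_{x-y}$. Since $\|T_i^nx-y_i\|\le\|x-y_i\|+\|y_i-T_i^ny_i\|$, inequality (2.2) gives

$$\begin{aligned}\langle x-T_i^nx,f\rangle&\ge\langle x-y_i,f\rangle-\|x-y_i\|-\|y_i-T_i^ny_i\|\\&\ge-K\rho_E(\|y_i-y\|)-\|y_i-T_i^ny_i\|.\end{aligned}$$

Using (2.2) again, and then (3.1), we obtain

$$\|x-q\|\le\langle x-q,f\rangle+K\rho_E(\|y-q\|)\le\langle w_n-q,f\rangle+KD\le\|w_n-q\|+KD.$$

Take the infimum over $y,y_1,\dots,y_N$. □

The second lemma is classical; compare Bruck [20] and [7].

**Lemma 3.2.** *Let $E$ be reflexive and strictly convex. Let $\phi:E\to\mathbb R$ be continuous, convex and coercive, with $\phi\circ T\le\phi$. Then $\phi$ attains its minimum at a point of $S$.*

*Proof.* The minimizers form a nonempty closed convex $T$-invariant set. Fix $q\in S$, and let $c$ be the unique point of this set nearest to $q$. Since $\|Tc-q\|\le\|c-q\|$, we have $Tc=c$. Thus $c-q$ is the mean of the vectors $T_ic-q$, whose norms are at most $\|c-q\|$. Strict convexity gives $T_ic=c$ for all $i$. □

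**Theorem 3.3.** *Let $E$ be reflexive, strictly convex and smooth, with $j$ $\Delta$-continuous at zero. Let $\{t_n\}$ satisfy (2.4), and suppose that either*

*(i) $r_n\to\infty$, or*

*(ii) $E$ is uniformly convex and $\inf r_n>0$.*

*Then $Q_S$ exists, and under (H1) and (H2) the sequence (3.1) converges strongly to $Q_Su$. If the norm is uniformly Gâteaux differentiable, (H2) is needed only for $q=Q_Su$.*

*Proof.* We combine asymptotic centers, as in [6, 7], with the time-shift device of stochastic approximation [21].

*Step 1: existence of $Q_S$.* For $k\ge2$ let $z_k=k^{-1}u+(1-k^{-1})Tz_k$. Then $u-z_k=(k-1)(z_k-Tz_k)$, so for $q\in S$,

$$\langle z_k-u,j(z_k-q)\rangle\le0,\quad\text{that is,}\quad\|z_k-q\|^2\le\langle u-q,j(z_k-q)\rangle.\tag{3.3}$$

Hence $\{z_k\}$ is bounded and $z_k-Tz_k\to0$. By Lemma 3.2, the function $y\mapsto\lim_{\mathcal U}\|z_k-y\|$ has a minimizer $p\in S$. Lemma 2.4 gives $\lim_{\mathcal U}\langle u-p,j(z_k-p)\rangle\le0$. By (3.3), a subsequence of $\{z_k\}$ converges to $p$, and

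$$\langle u-p,j(q-p)\rangle\le0\qquad(q\in S).\tag{3.4}$$

In particular $p=u$ if $u\in S$. As $u$ was arbitrary, Proposition 2.1 shows that $Q_S$ exists and $p=Q_Su$.

*Step 2: boundedness.* Let $\{b_n\}$ correspond to $a_n=4LD_n(p)$ in Definition 2.5. Lemma 3.1 with $\varepsilon=1$ gives, by induction,

$$\|x_n-p\|\le\max\{1,\|u-p\|,\|x_0-p\|\}+b_n.$$

So $M=1+\sup\|u-x_n\|$ is finite, and $\|w_n-x_n\|\le Mt_n$. For $q\in S$ and $0<\varepsilon\le1$, the numbers $V_n=\max\{\|x_n-q\|,\varepsilon\}$ satisfy

$$V_{n+1}\le V_n+Mt_n+4L\varepsilon^{-1}D_n(q).\tag{3.5}$$

*Step 3: residuals.* Put $g_n=\|x_n-T^{n-1}x_n\|$ for $n\ge1$. We claim that there is a set $G$ of positive integers such that

$$g_n\to0\ \text{ along }G,\qquad\{t_n\mathbf 1_{n\notin G}\}\ \text{ is negligible}.\tag{3.6}$$

In case (i), equation (3.1) gives $g_n\to0$, so all positive integers can be taken.

In case (ii), fix $\gamma\in(0,1]$. Put $a=x_{n+1}-p$ and $b=T^nx_{n+1}-p$. These vectors stay bounded, and $\|b\|\le\|a\|+o(1)$ by (H1). By uniform convexity there is $c_\gamma>0$ such that, for all large $n$ with $g_{n+1}=\|a-b\|\ge\gamma$,

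$$\|a\|\ge\gamma/3,\qquad\langle a-b,f_a\rangle\ge2\|a\|-\|a+b\|\ge c_\gamma.$$

For these $n$, equation (3.1) gives $\|w_n-p\|\ge\|a\|+c_\gamma r_n$. With $q=p$ and $\varepsilon=\gamma/3$, this improves (3.5) to $V_{n+1}\le V_n+Mt_n-c_\gamma r_n$. Summing, and using (3.5) for the other indices, we see that the number of such $n$ in an interval of length at most $2$ is uniformly bounded. Since $t_n\to0$, the sequence $\{t_n\mathbf 1_{g_n\ge\gamma}\}$ is negligible.

Now choose $1\le k_1<k_2<\cdots$ such that $\sum_It_n\mathbf 1_{g_n\ge1/l}\le2^{-l}$ for all intervals $I\subset[k_l,\infty)$ of length at most $1$. Then $G=\bigcup_l\{n\in[k_l,k_{l+1}):g_n<1/l\}$ satisfies (3.6).

Call $\mathbf n=\{n_k\}$ *admissible* if $n_k\in G$ and $n_k\to\infty$. Put

$$\phi_{\mathbf n}(y)=\lim_{\mathcal U}\|x_{n_k}-y\|,\qquad R(\mathbf n)=\min_E\phi_{\mathbf n}.$$

Since $\|x_n-Ty\|\le g_n+\|x_n-y\|+\|T^{n-1}y-Ty\|$, condition (H1) gives $\phi_{\mathbf n}\circ T\le\phi_{\mathbf n}$. By Lemma 3.2, the minimum is attained in $S$.

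*Step 4: $R(\mathbf m)=0$ for every admissible $\mathbf m$.* Let $\tau_n=\sum_{l<n}t_l$. Suppose that $\mathbf n,\mathbf n'$ are admissible, $n_k\le n_k'$ and $\lim_{\mathcal U}(\tau_{n_k'}-\tau_{n_k})\le h$. Sum (3.5), apply (H2), and let $\varepsilon\to0$. We obtain

$$\phi_{\mathbf n'}(q)\le\phi_{\mathbf n}(q)+Mh\quad(q\in S),\qquad\text{hence}\qquad R(\mathbf n')\le R(\mathbf n)+Mh.\tag{3.7}$$

Fix $\mathbf m$. For $s\in\mathbb R$ let $n_k(s)$ be the least $n\in G$ with $\tau_n\ge\tau_{m_k}+s$. By (2.4) and (3.6), $\tau_{n_k(s)}-\tau_{m_k}\to s$. Write $R(s)=R(\mathbf n(s))$. Then $R(0)=R(\mathbf m)$, $0\le R(s)\le M$, and

$$R(s+h)\le R(s)+Mh\qquad(h\ge0).\tag{3.8}$$

We claim that, if $R:=R(s)>0$, then

$$R(s+h)\le R-hR/4\quad\text{for all sufficiently small }h>0.\tag{3.9}$$

Let $c\in S$ minimize $\phi_{\mathbf n(s)}$. Apply Lemma 2.4 with $v=u-c$, $B=\sup\|w_n-c\|$ and tolerance $R^2/8$. This gives $F$ and $\kappa$, and we may assume $\kappa\le R/4$. Call $n\in G$ *exceptional* if

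$$\|w_n-c\|<3R/4\qquad\text{or}\qquad\|w_n-c-y\|<\|w_n-c\|-\kappa\ \text{ for some }y\in F.$$

Put $I_k=[n_k(s),n_k(s+h))$. There are two cases.

Suppose that, for most $k$, the interval $I_k$ contains an exceptional index $l_k$. Put $l_k=n_k(s)$ for the other $k$. By (3.7), $\phi_{\mathbf l}(c)\le R+Mh$. One of the finitely many inequalities defining an exceptional index holds for most $k$. Since $w_n-x_n\to0$, it follows that $R(\mathbf l)\le R+Mh-\kappa$. By (3.7) again, $R(s+h)\le R+2Mh-\kappa$. This gives (3.9) for small $h$, because $\kappa$ does not depend on $h$.

Otherwise, for most $k$, no index of $I_k$ is exceptional. For such large $k$ and $n\in I_k\cap G$, we have

$$\|w_n-c\|\ge3R/4,\qquad\|x_n-c\|\ge R/2,\qquad\langle u-c,j(w_n-c)\rangle\le R^2/8.$$

Applying $f_{w_n-c}$ to $w_n-c=t_n(u-c)+(1-t_n)(x_n-c)$ yields

$$\|w_n-c\|\le(1-t_n)\|x_n-c\|+t_nR/6\le\|x_n-c\|-t_nR/3.$$

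Take $q=c$ and $\varepsilon=\min\{1,R/2\}$. By Lemma 3.1, these indices satisfy

$$V_{n+1}\le V_n-t_nR/3+4L\varepsilon^{-1}D_n(c).$$

For $n\in I_k\setminus G$ use (3.5). Summing over $I_k$ and applying (3.6) and (H2), we get $R(s+h)\le R-hR/3$. This proves (3.9).

Now let $\alpha>0$ and $\ell(s)=\alpha(1-s/4)$. The set $\{s\le0:R(s)\le\ell(s)\}$ is nonempty. By (3.8) it contains its supremum $s^*$. Suppose $s^*<0$. If $R(s^*)<\ell(s^*)$, then (3.8) gives a larger element of the set. If $R(s^*)=\ell(s^*)\ge\alpha$, then (3.9) does. So $s^*=0$ and $R(0)\le\alpha$. Since $\alpha$ was arbitrary, $R(\mathbf m)=0$.

*Step 5: convergence.* By Step 4, every subsequence of $\{w_n\}_{n\in G}$ has a strong cluster point in $S$. Hence (3.4) gives

$$\limsup_{n\in G}\langle u-p,j(w_n-p)\rangle\le0.\tag{3.10}$$

Fix $\varepsilon\in(0,1]$. For large $n\in G$, either $\|w_n-p\|\le\varepsilon$ or, by (3.10),

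$$\|w_n-p\|\le(1-t_n)\|x_n-p\|+t_n\varepsilon.$$

By Lemma 3.1, the numbers $e_n=\max\{\|x_n-p\|-\varepsilon,0\}$ therefore satisfy, for all large $n$,

$$e_{n+1}\le(1-t_n)e_n+\|u-p\|\,t_n\mathbf 1_{n\notin G}+4L\varepsilon^{-1}D_n(p).$$

Thus $e_n\to0$. Since $\varepsilon$ was arbitrary, $x_n\to p$.

*Step 6: uniformly Gâteaux differentiable norms.* Only Step 4 used (H2) at points other than $p$, so it suffices to prove (3.10) without it. Let $\phi=\phi_{\mathbf n}$ with $\mathbf n$ admissible, and let $h>0$. The point $z_k$ is a proper convex combination of $Tz_k$ and $z_k+h(u-z_k)$. As $\phi(Tz_k)\le\phi(z_k)$, convexity gives $\phi(z_k)\le\phi(z_k+h(u-z_k))$. Therefore $\phi(p)\le\phi(p+h(u-p))$.

If $\phi(p)>0$, divide the difference by $h$ and let $h\to0$. Uniform Gâteaux differentiability gives $\lim_{\mathcal U}\langle u-p,j(w_{n_k}-p)\rangle\le0$. This is also true if $\phi(p)=0$. As $\mathbf n$ was arbitrary, (3.10) follows. □

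**Remark 3.4.** Taking $y=y_i=q$ gives $D_n(q)\le r_n\sum_i\|T_i^nq-T_iq\|$. For exact data $D_n=0$, so by Proposition 2.3 the theorem contains [5, Theorem 3.4] and its consequences [5, Theorems 3.6 and 3.9]. It also contains [5, Theorem 3.7], since the estimates in that proof give $\sum_nr_n\|T_i^nx-T_ix\|<\infty$ for the composed mappings and every $x$.

The residual term in (3.2) cannot be weakened. Indeed, let $T_i=I$ and $T_i^nx=x+\eta_ne$, with $\eta_n\ge0$ and $\|e\|=1$. For $u=x_0=0$, the sequence (3.1) tends to $Q_Su=0$ exactly when $\{r_n\eta_n\}$ is negligible.

Next we show that, among reflexive spaces, all three geometric hypotheses are necessary.

**Theorem 3.5.** *Let $E$ be reflexive and $N\ge2$. Fix $\{t_n\}$ satisfying (2.4) and $r_n\to\infty$. The following are equivalent.*

*(a) $E$ is strictly convex and smooth, and $j$ is $\Delta$-continuous at zero.*

*(b) For all data with $S\neq\emptyset$ satisfying (H1) and (H2), every sequence (3.1) converges strongly to a point of $S$.*

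*(c) The same holds for all data with $S\ne\emptyset$ satisfying (H1) and $S\subset\operatorname{Fix}(T_i^n)$ for all $i,n$.*

*Proof.* Theorem 3.3 gives (a)⇒(b). The data in (c) have $D_n=0$, so (b)⇒(c). Assume (c).

*Strict convexity.* If it fails, there are distinct unit vectors $e,e'$ and a norm-one functional $f$ equal to $1$ at both. Take the exact data $T_1x=\langle x,f\rangle e$ and $T_ix=\langle x,f\rangle e'$ for $i\ge2$. Then $S=\{0\}$. For $u=x_0=(e+(N-1)e')/N$ we have $Tu=u$, so $x_n=u\ne0$ for all $n$. This contradicts (c).

*Smoothness.* If it fails, some unit vector $e$ has distinct norming functionals $f,g$. They are linearly independent, so we can choose $u$ with $\langle u,f\rangle=0$ and $\langle u,g\rangle=1$. Let $x_0=0$. For $\theta_n\in\{0,1/r_n\}$, let $\chi_n$ be the truncation of $\mathbb R$ to $[-\theta_n,\theta_n]$. For all $i$ put

$$T_ix=\langle x,f\rangle e,\qquad T_i^nx=\big(\langle x,f\rangle+\chi_n(\langle x,g-f\rangle)\big)e.$$

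Each difference $T_i^nx-T_i^ny$ equals $\langle x-y,(1-\alpha)f+\alpha g\rangle e$ for some $\alpha\in[0,1]$. So these mappings are nonexpansive. They fix $S=\mathbb Re$ and satisfy (H1).

Applying $g-f$ to (3.1) gives, inductively, $0\le\langle x_{n+1},g-f\rangle\le(1+Nr_n)^{-1}$. Consequently,

$$\begin{aligned}\langle x_{n+1},f\rangle&=(1-t_n)\langle x_n,f\rangle&&\text{if }\theta_n=0,\\1-\langle x_{n+1},g\rangle&=(1-t_n)(1-\langle x_n,g\rangle)&&\text{if }\theta_n=1/r_n.\end{aligned}$$

Alternate the two choices on sufficiently long blocks. Then $\langle x_n,f\rangle\to0$ along one subsequence and $\langle x_n,g\rangle\to1$ along another, while $\langle x_n,g-f\rangle\to0$. So $\{x_n\}$ diverges, contrary to (c).

*$\Delta$-continuity.* Suppose that it fails. After passing to a subsequence and normalizing, we obtain unit vectors $e_k$ and a point $u$ such that

$$\liminf_k\|e_k-y\|\ge1\quad(y\in E),\qquad\langle u,j(e_k)\rangle\ge1.$$

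The mappings $U_kx=\max\{1-\|x-e_k\|,0\}\,e_k$ are nonexpansive and tend pointwise to zero. Moreover $\operatorname{Fix}(U_k)=[0,e_k]$, and $Q_{[0,e_k]}u=e_k$ by (2.3).

Suppose that we use $T_i^n=U_k$ for all $i$ and all $n\ge m$. The iterates then stay in any finite-dimensional subspace containing $u,e_k,x_m$. Such a subspace is strictly convex and smooth, hence uniformly smooth. By Theorem 3.3, the iterates tend to $e_k$.

We may therefore use $U_1,U_2,\dots$ on successive nonempty finite blocks, ending the $k$th block when $\|x_n-e_k\|<1/2$. These data satisfy the hypotheses of (c) with $T_i=0$ and $S=\{0\}$, but $x_n\not\to0$. □

The last example uses perturbed mappings. We do not assert that $\Delta$-continuity is necessary for the unperturbed algorithm (1.1).

We now turn to perturbed domains. Let $\mathcal H$ denote the Hausdorff distance.

**Corollary 3.6.** *Let $E$ be strictly convex and uniformly smooth, and let the parameters be as in Theorem 3.3. Let $C_i,C_i^n$ be closed convex sunny nonexpansive retracts with $\mathcal H(C_i^n,C_i)\le\delta_n\to0$. Let $U_i,U_i^n$ be nonexpansive self-mappings of these sets, with $S=\bigcap_i\operatorname{Fix}(U_i)\ne\emptyset$. Let $\eta_n\to0$, and suppose that for each $i$ and $x\in C_i$ there are $y^n\in C_i^n$ with*

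$$\|y^n-x\|=O(\delta_n),\qquad\|(I-U_i^n)y^n-(I-U_i)x\|=O(\eta_n).$$

*If $\{r_n\eta_n\}$ and $\{r_n\rho_E(\delta_n)\}$ are negligible, then (3.1) with $T_i^n=U_i^nQ_{C_i^n}$ converges strongly to $Q_Su$. If $N=1$, the second sequence may be replaced by $\{\rho_E(\delta_n)\}$.*

*Proof.* Put $T_i=U_iQ_{C_i}$, so that $\operatorname{Fix}(T_i)=\operatorname{Fix}(U_i)$. For $x\in E$ let $z=Q_{C_i}x$ and $z^n=Q_{C_i^n}x$. The points $z^n$ are bounded, and both $d(z^n,C_i)$ and $d(z,C_i^n)$ tend to zero. Since $j$ is uniformly continuous on bounded sets, Proposition 2.1 gives, as in [12],

$$\|z^n-z\|^2=\langle x-z,j(z^n-z)\rangle+\langle x-z^n,j(z-z^n)\rangle\le o(1).$$

The points $y^n$ associated with $z$ satisfy $y^n\to z$ and $U_i^ny^n\to U_iz$. Hence $U_i^nz^n\to U_iz$, which is (H1).

For (H2), use in (3.2) the points $y_i$ associated with $q\in C_i$, and apply (2.1). Take $y=q$ in general, and $y=y_1$ if $N=1$. □

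The lower bounds rest on the following estimate for two nearby segments.

**Lemma 3.7.** *Let $E$ be smooth, $\|e\|=1$ and $\|d\|\le1/2$. Put $\sigma=\frac12(\|e+d\|+\|e-d\|)-1$ and $Q_\pm=Q_{[0,e\pm d]}$. Then for $x\ne0$,*

$$\langle x-Q_+x,f_x\rangle+\langle x-Q_-x,f_x\rangle\ge\sigma\|x\|/2.$$

*Proof.* Write $e\pm d=\nu_\pm a_\pm$ with $\|a_\pm\|=1$ and $0<\nu_\pm\le2$. Then

$$\sum_\pm\nu_\pm(1-\langle a_\pm,f_x\rangle)=\nu_++\nu_--2\langle e,f_x\rangle\ge2\sigma.$$

So $\langle a_\pm,f_x\rangle\le1-\sigma/2$ for one of the signs. Now $Q_\pm x=\lambda_\pm a_\pm$ with $0\le\lambda_\pm\le\|x\|$. The term with that sign is therefore at least $\sigma\|x\|/2$, and the other is nonnegative. □

Fix $N$ and parameters as in Theorem 3.3, and let $\{\delta_n\}\subset[0,1/2]$ tend to zero. We say that $\{\delta_n\}$ is *tolerated* if (3.1), with $T_i^n=Q_{C_i^n}$, converges to $Q_Su$ for all $u,x_0$ and all closed convex sunny nonexpansive retracts satisfying

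$$\mathcal H(C_i^n,C_i)\le\delta_n,\qquad S=\bigcap_iC_i\ne\emptyset.$$

**Theorem 3.8.** *Let $E=L^p(\mu)$ with $1<p<\infty$, and put $s=\min\{p,2\}$.*

*(a) If $N\ge2$, then $\{\delta_n\}$ is tolerated if and only if $\{r_n\delta_n^s\}$ is negligible.*

*(b) If $N=1$, then $\{\delta_n\}$ is tolerated if and only if $\{\delta_n^s\}$ is negligible.*

*Statement (a) also holds, with $s=2$, in every strictly convex space with $\rho_E(\tau)=O(\tau^2)$.*

*Proof.* Sufficiency is Corollary 3.6 with identity mappings and $\eta_n=0$.

For necessity, take disjointly supported unit vectors $e_1,e_2\in L^p(\mu)$. If $p\le2$, put $e=e_1$ and $v=e_2$. If $p>2$, put $e=2^{-1/p}(e_1+e_2)$ and $v=2^{-1/p}(e_1-e_2)$. Then $\|ae+bv\|=\|ae-bv\|$ for all $a,b$. The function $\nu(\delta)=\|e+\delta v\|$ satisfies

$$\nu(\delta)-1\sim c_p\delta^s,\qquad\delta\nu'(\delta)\sim sc_p\delta^s\qquad(\delta\downarrow0),\tag{3.11}$$

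where $c_p=1/p$ for $p\le2$ and $c_p=(p-1)/2$ for $p>2$.

For the last assertion of the theorem, take a plane in $E$ and a Euclidean norm $|\cdot|\le\|\cdot\|$ on it, with equality at some unit vector $e$. Choose $v$ orthogonal to $e$ with $\|v\|=1$. Then $\|e\pm\delta v\|\ge\sqrt{1+\delta^2|v|^2}$.

In every case there is $c>0$ such that

$$\sigma_n:=\tfrac12(\|e+\delta_nv\|+\|e-\delta_nv\|)-1\ge c\,\delta_n^s.$$

Let $C_i=[0,e]$ and $u=x_0=e$, and put $b_n=1-\|x_n\|$. If $\{\delta_n\}$ is tolerated, then $x_n\to e$ and $b_n\to0$ for each of the perturbations below.

(a) Take $C_1^n=[0,e+\delta_nv]$, $C_2^n=[0,e-\delta_nv]$, and $C_i^n=C_i$ for $i>2$. All the retractions fix $0$, so (3.1) and Lemma 3.7 give

$$(1+r_n\sigma_n/2)\|x_{n+1}\|\le\|w_n\|\le t_n+(1-t_n)\|x_n\|.$$

Thus $b_{n+1}\ge(1-t_n)b_n+r_n\sigma_n\|x_{n+1}\|/2$. Since $b_0=0$, $b_n\to0$ and $\|x_n\|\to1$, the sequence $\{r_n\sigma_n\}$ is negligible. Hence so is $\{r_n\delta_n^s\}$.

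(b) The norming functionals $f_\pm$ of $e\pm\delta_nv$ satisfy

$$\langle v,f_\pm\rangle=\pm\nu'(\delta_n),\qquad\langle e,f_\pm\rangle=\nu(\delta_n)-\delta_n\nu'(\delta_n)=:1-\beta_n.$$

Here $0\le\beta_n\le1$, and (3.11) gives $\beta_n\ge\frac12(s-1)c_p\delta_n^s$ for large $n$.

We choose the sets recursively, and the iterates stay in the span of $e,v$. Given $w_n=ae+bv$, take $C_1^n=[0,e\pm\delta_nv]$ with the sign for which $\langle bv,f_\pm\rangle\le0$. As $|a|\le\|w_n\|$, formula (2.3) gives $\|Q_{C_1^n}w_n\|\le(1-\beta_n)\|w_n\|$. The retraction is sunny, so

$$x_{n+1}=\frac{w_n+r_nQ_{C_1^n}w_n}{1+r_n}.$$

It follows that

$$b_{n+1}\ge(1-t_n)b_n+\frac{r_n}{1+r_n}\beta_n\|w_n\|.$$

Since $\inf r_n>0$ and $\|w_n\|\to1$, the sequence $\{\beta_n\}$ is negligible. Hence so is $\{\delta_n^s\}$. □

Finally, $\rho_E$ has the optimal order in every space covered by the last assertion of Theorem 3.3.

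**Theorem 3.9.** *Let $E$ be smooth and $N\ge2$, and let $t_n=1/n$ and $r_n=n$ for $n\ge2$. Let $\omega:[0,\infty)\to[0,\infty)$ satisfy*

$$\omega(0)=0,\qquad\liminf_{\delta\downarrow0}\frac{\omega(\delta)}{\rho_E(\delta)}=0.$$

*Define $D_n^\omega$ by (3.2) with $\omega$ in place of $\rho_E$. Then there are data satisfying (H1) and $D_n^\omega(Q_Su)=o(t_n)$ for which (3.1) does not converge to $Q_Su$.*

*Proof.* Take $T_i=I$ and $u=0$, so that $Q_Su=0$. Choose $\delta_k\le1/2$ decreasing to zero with $\omega(\delta_k)\le\rho_k/k^2$, where $\rho_k=\rho_E(\delta_k)$. Put $m_k=\lceil\sqrt{k/\rho_k}\,\rceil$. We let $\delta_k$ decrease so fast that the intervals $I_k=[m_k,2m_k)$ are disjoint. For $n\in I_k$ we have $k\le n^2\rho_k\le16k$.

Choose $e_k,d_k$ with $\|e_k\|=1$ and $\|d_k\|=\delta_k$ for which the number $\sigma$ of Lemma 3.7 is at least $\rho_k/2$. For $n\in I_k$ put

$$T_1^n=(1-k^{-1})I+k^{-1}Q_{[-e_k,d_k]},\qquad T_2^n=(1-k^{-1})I+k^{-1}Q_{[-e_k,-d_k]}.$$

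Let all other $T_i^n$ be the identity. Then (H1) holds. Outside the intervals $I_k$ we have $D_n^\omega(0)=0$. On $I_k$ the two mappings fix $d_k$ and $-d_k$ respectively, so

$$D_n^\omega(0)\le2n\,\omega(\delta_k)\le32t_n/k.$$

Put $a_n=\|x_n+e_k\|$ for $m_k\le n\le2m_k$. Translating by $e_k$ and applying Lemma 3.7, we get

$$\Big(1+\frac{n\rho_k}{4k}\Big)a_{n+1}\le t_n+(1-t_n)a_n\qquad(n\in I_k).$$

Since $n\rho_k/k\ge t_n$, this gives $a_{n+1}-a_n\le t_n(1-a_n-a_{n+1}/4)$.

If $x_n\to0$, then $a_n\to1$ uniformly on these intervals as $k\to\infty$. Summing over $I_k$ then yields $a_{2m_k}-a_{m_k}\le-(\log2)/8$ for large $k$, a contradiction. □
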